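# Can a Convex Loss Learn a Max-Heap? Calibration under Beam Search at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

**Label trees** and autoregressive models handle $C$ classes at cost $O(\log C)$ by training along one path and predicting with **beam search**. Their standard losses are inconsistent under this decoder: they estimate the total probability of a subtree, while search needs the largest probability inside it. Zhuo et al. (2020) posed the problem of finding a loss that is *calibrated under beam search*. Existing constructions use targets that depend on the unknown distribution or on the current model. We solve the problem with one fixed loss, **Heapmax**, which is convex, 2-smooth, and reads only the logits adjacent to the path of the observed label. It is calibrated on every tree, for all beam widths at once. For single-label data on a tree of depth $H$, excess risk $\varepsilon$ gives regret at most $\min\{4\sqrt{H\varepsilon},\,8\varepsilon^{1/3}\}$ at every rank. The construction uses the plateaus of a sparse **Fenchel–Young** map to carry maxima through the tree. Two lower bounds complete the analysis. Every convex calibrated loss reads at least $\ln C$ logits per label on average, so our cost is optimal within a constant factor. If the optimal logits are analytic in the distribution, as they are for hierarchical softmax, a decoder based on analytic comparisons must read $C-1$ of them.

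## 1. Introduction

Large output spaces are commonly organized as trees. Hierarchical softmax (HSM; Morin & Bengio, 2005), probabilistic label trees (PLT; Jasinska et al., 2016) and tree-based recommenders (Zhu et al., 2018) place the classes at the leaves. A language model does the same with the prefix tree of token sequences. Training visits the path of the observed label, and prediction descends the tree with a narrow beam.

These two procedures disagree even with unlimited data. A subtree with many mediocre labels can outweigh the subtree that contains the best one, and the beam then discards the best label. Zhuo et al. (2020) formalized the missing property as **calibration under beam search** and showed that the standard tree losses lack it. Their ideal loss depends on the unknown distribution. Their practical method, OTM, uses targets computed from the current model, and its guarantee covers only fixed points of a variant that gives every node positive weight. Liu et al. (2024) rectify the labels, again through the unknown distribution. For sequences, Trauger & Tewari (2025) show that exact decoding from the true next-token probabilities takes exponential time. This leaves the following question.

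> Is there a fixed loss of the observed label and the logits that is calibrated under beam search at logarithmic cost? Can it be convex?

Our starting point is the analysis of flat losses by Pu, Lian & Chen (2026). They observe that consistency needs only a **weakly order preserving** prediction map, which may send different logits to the same output, and they study the resulting plateaus as an obstacle to optimization. On a tree, a plateau has a use. It lets a logit carry information to the next level without changing the prediction at its own level. Our contributions are:

- We construct a convex path-local loss that is **calibrated under beam search** for every width, and compute its excess risk exactly.
- We prove **regret bounds** for precision, recall, DCG and NDCG. One of them does not depend on the tree.
- We prove an **analyticity barrier** for softmax-type losses.
- We give a **convergence guarantee** for stochastic gradient descent and a **matching lower bound** on the number of logits per label.

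Tables 1 and 2 summarize the results for a tree with depth $H$, arity $B$ and beam width $k$.

**Table 1. Training objectives for label trees.**

| Property | HSM, PLT | Filter tree | OTM | Rectified labels | **Heapmax** |
|---|---|---|---|---|---|
| Targets depend on | label | lower levels | current model | distribution | label |
| One fixed convex loss? | ✓ | × | × | × | ✓ |
| Calibrated under beam search? | × | width 1 | at fixed points of a variant | given the distribution | every width |

**Table 2. Number of logits read.**

| Stage | Heapmax | Lower bound |
|---|---|---|
| Training, per label | $BH$ | $\ln C$ for any convex calibrated loss |
| Prediction, per query | $kBH$ | $C-1$ under the analyticity conditions of Theorem 3.5 |

## 2. Foundations of Tree-based Learning

### 2.1 Preliminaries

Fix a tree with root $o$ and $C\ge2$ leaves, identified with the classes. Each internal node $v$ has a set $\mathrm{ch}(v)$ of at most $B$ children. All leaves have depth $H$, which can be arranged by inserting nodes with one child. For an input $x$, the model outputs a logit $s_v\in\mathbb R$ for each $v\ne o$. We set $s_o=0$.

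A label is a vector $y\in\mathbb R_+^C$ with finite mean. It is one-hot in classification and multi-hot in retrieval. Write $\eta=\mathbb E[y\mid x]$ and

$$P_v=\sum_{i\text{ below }v}\eta_i,\qquad M_v=\max_{i\text{ below }v}\eta_i,\qquad m=P_o,$$

where a leaf counts as below itself. For single-label data, $m=1$.

We consider losses $\mathcal L(y,s)=\sum_i y_i\,\ell(i,s)$. Their conditional risk is $R_\eta(s)=\sum_i\eta_i\ell(i,s)$, and the excess risk is $\varepsilon=R_\eta(s)-\inf R_\eta$. The loss is **path-local** if $\ell(i,\cdot)$ depends only on the logits of the children of the ancestors of $i$. For sequences, these are the logits available under teacher forcing.

### 2.2 Evaluation Metrics

Let $\eta_{(1)}\ge\dots\ge\eta_{(C)}$ be the sorted entries of $\eta$. For weights $w_1\ge\dots\ge w_k\ge0$, a list $\pi$ of $k$ distinct leaves has regret

$$\mathrm{Reg}_w=\sum_{j=1}^k w_j\big(\eta_{(j)}-\eta_{\pi(j)}\big).$$

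This covers top-$k$ accuracy, Precision@$k$ and DCG@$k$. Recall@$k$ and NDCG@$k$ are obtained by first dividing each nonzero label by $\|y\|_1$ or by its ideal DCG.

### 2.3 Beam Search and Calibration

A scoring rule assigns each node $u$ a score $\rho_u$, computed from the logits of the children of its proper ancestors. **Beam search** of width $k\le C$ starts at the root. At each level it keeps the $k$ highest-scoring children of the current beam, or all of them if there are fewer. It returns the final beam in decreasing order of score. Ties are broken arbitrarily.

**Definition 2.1.** A loss and scoring rule are *calibrated under beam search* if the following holds for every $\eta$ and $k$. Along any sequence of logits with $\varepsilon\to0$, the returned list eventually satisfies $\eta_{\pi(j)}=\eta_{(j)}$ for all $j\le k$.

This implies Definition 2 of Zhuo et al. (2020), which concerns exact minimizers. The scores form a **max-heap** if $\rho_v=\max_{c\in\mathrm{ch}(v)}\rho_c$ at every internal node. The next fact is standard.

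**Lemma 2.2.** On a max-heap, beam search returns $k$ leaves with the largest scores.

*Proof.* We show by induction that each beam is a top-$k$ set of its level, or the whole level. If the previous beam is a whole level, this is immediate. Otherwise, let $t$ be its lowest score. Each of its $k$ members has a child with score at least $t$, so all selected children have score at least $t$. A node whose parent was discarded has score at most $t$. ∎

### 2.4 Fenchel–Young Losses and Order Preservation

For a compact convex set $K$, define

$$\Omega^*(\theta)=\max_{z\in K}\big\{\langle\theta,z\rangle-\tfrac12\|z\|^2\big\},\qquad L_K(z,\theta)=\Omega^*(\theta)+\tfrac12\|z\|^2-\langle\theta,z\rangle\quad(z\in K).$$

This is a Fenchel–Young loss (Blondel et al., 2020). Its prediction map $\nabla\Omega^*$ is the Euclidean projection $\Pi_K$, so the loss is convex and 1-smooth in $\theta$. Strong convexity of $z\mapsto\frac12\|z\|^2-\langle\theta,z\rangle$ gives

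$$L_K(z,\theta)\ge\tfrac12\|z-\Pi_K\theta\|^2,\qquad L_K(z,\theta)=0\iff\Pi_K\theta=z.\tag{1}$$

When $K$ is the simplex, $\Pi_K$ is Sparsemax (Martins & Astudillo, 2016). It never reverses two logits but may tie them. Pu et al. (2026) call such maps weakly order preserving (WOP).

## 3. Main Results

### 3.1 Consistency Analysis

#### 3.1.1 The Heapmax Loss

At an internal node $v$, we replace the simplex by a pyramid and add one input coordinate, the negated logit of $v$ itself:

$$K_v=\big\{(a,b)\in\mathbb R\times\mathbb R^{\mathrm{ch}(v)}:\ 0\le b_c\le a\le1\ \text{ for all }c\big\},\qquad\theta_v(s)=\big(-s_v,\ (s_c)_{c\in\mathrm{ch}(v)}\big).$$

Write $\Omega_v^*$ for the corresponding conjugate and $e_c$ for a unit vector.

**Definition 3.1 (Heapmax).** For a leaf $i$ with path $o=v_0,\dots,v_H=i$, let

$$\ell(i,s)=\sum_{h=0}^{H-1}L_{K_{v_h}}\big((1,e_{v_{h+1}}),\ \theta_{v_h}(s)\big)=\sum_{h=0}^{H-1}\Omega^*_{v_h}\big(\theta_{v_h}(s)\big)-s_i+H.\tag{2}$$

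The two forms agree because the linear terms $s_{v_{h+1}}-s_{v_h}$ telescope. The loss is convex, nonnegative and path-local.

The prediction $\Pi_{K_v}\theta_v(s)=(\hat a_v,(\hat b_c)_c)$ has a threshold form:

$$\hat b_c=\min\{(s_c)_+,\hat a_v\},\qquad\hat a_v=\min\{\tau_+,1\},\qquad\text{where}\quad\tau+s_v=\sum_{c\in\mathrm{ch}(v)}(s_c-\tau)_+.\tag{3}$$

Indeed, for fixed $a$ the best $b_c$ clips $s_c$ to $[0,a]$. The remaining objective has the strictly increasing derivative $a+s_v-\sum_c(s_c-a)_+$. One sort finds its root $\tau$. The map from the child logits to $\hat b$ is WOP, with a plateau at the *top* as well as at zero.

As in HSM, scores are products along the path. We normalize by the maximum instead of the sum:

$$r_c=\frac{\hat b_c}{\max_{c'\in\mathrm{ch}(v)}\hat b_{c'}},\qquad\rho_o=1,\qquad\rho_c=\rho_v\,r_c\quad(c\in\mathrm{ch}(v)).\tag{4}$$

If the denominator vanishes, set $r_c=1$ for all children. These scores form a max-heap for **every** value of the logits. By (3), choosing the child with the largest raw logit is a valid run of width-1 search.

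#### 3.1.2 Structure of the Bayes-Optimal Solution

For an internal node with $P_v>0$, put

$$z_v^\star=\frac1{P_v}\big(M_v,\ (M_c)_{c\in\mathrm{ch}(v)}\big)\in K_v.$$

The training target at $v$ has conditional mean $(1,(P_c/P_v)_c)$, which contains only sums. Nevertheless, the loss estimates $z_v^\star$, because neighbouring nodes share a logit.

**Theorem 3.2 (Excess risk identity).** For every $\eta$ and $s$,

$$R_\eta(s)-\inf R_\eta=\sum_{v\text{ internal},\,P_v>0}P_v\,L_{K_v}\big(z_v^\star,\theta_v(s)\big).\tag{5}$$

The infimum is attained by logits in $[0,2H]$.

*Proof.* By (2),

$$R_\eta(s)=\sum_{v\text{ internal}}P_v\,\Omega_v^*(\theta_v(s))-\sum_i\eta_is_i+mH.$$

The maxima satisfy a second telescoping identity:

$$\sum_{v\text{ internal},\,P_v>0}P_v\langle\theta_v(s),z_v^\star\rangle=\sum_{v\text{ internal}}\Big(\sum_{c\in\mathrm{ch}(v)}M_cs_c-M_vs_v\Big)=\sum_i\eta_is_i.$$

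Nodes with $P_v=0$ contribute nothing to the middle sum. Each internal node other than the root appears there twice with opposite signs, and $s_o=0$. Hence $R_\eta(s)$ equals the right side of (5) plus a constant independent of $s$. By (1), it remains to find logits with $\Pi_{K_v}\theta_v(s)=z_v^\star$ at all these nodes simultaneously.

We work downward from $s_o=0$. Suppose $s_v\ge0$ has been chosen. If $P_v=0$, give its children logit zero. Otherwise write $z_v^\star=(a,b)$, choose a child $c^\star$ with $b_{c^\star}=a$, and set

$$\lambda=a+s_v\ge0,\qquad s_c=b_c+\lambda\,\mathbf 1\{c=c^\star\}.\tag{6}$$

Then $\theta_v(s)-z_v^\star=\lambda(-1,e_{c^\star})$. For every $z'=(a',b')\in K_v$,

$$\langle\theta_v(s)-z_v^\star,\ z'-z_v^\star\rangle=\lambda\,(b'_{c^\star}-a')\le0.$$

Thus $z_v^\star$ is the projection. Finally $0\le s_c\le s_v+2$, which continues the induction and gives the stated range. ∎

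Equation (6) shows the role of weak order preservation. Each node passes a surplus $\lambda$ to its best child. That child's logit lies on the upper plateau, so the surplus does not alter the prediction $\hat b$.

#### 3.1.3 Regret under Beam Search

**Theorem 3.3 (Main theorem).** Fix any tree, any $\eta$, and any logits with Heapmax excess risk $\varepsilon$. Let

$$\Delta=\min\Big\{2\sqrt{Hm\varepsilon},\ \ 4\,(m^2\varepsilon)^{1/3}\Big\}.$$

Then $|M_o\rho_u-M_u|\le\Delta$ at every node $u$. For every width $k$ and every tie-breaking rule, beam search returns a list with

$$\eta_{(j)}-\eta_{\pi(j)}\le2\Delta\qquad(1\le j\le k).$$

At $j=1$, the bound improves to $\Delta$. In particular, Heapmax is calibrated under beam search.

*Proof.* See Appendix A.1. ∎

Let $\bar m=\mathbb E\|y\|_1$, and let $\bar\varepsilon=\mathbb E_x\varepsilon$. The minimizer (6) is measurable in $\eta$ under a fixed tie rule, so $\bar\varepsilon$ is the population excess risk over all measurable models. Hölder's inequality gives the following consequence.

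**Corollary 3.4.** Every model satisfies, for all $k$ and $w$,

$$\mathbb E_x\,\mathrm{Reg}_w\le\|w\|_1\min\Big\{4\sqrt{H\bar m\bar\varepsilon},\ \ 8\,(\bar m^2\bar\varepsilon)^{1/3}\Big\}.$$

The second bound contains neither the number of classes nor the depth. For a sequence model, it bounds the exact-match regret of greedy decoding by a constant times $\bar\varepsilon^{1/3}$, for any vocabulary and sequence length.

#### 3.1.4 A Barrier for Analytic Losses

Could a softmax-type loss achieve the same result with a better decoder? We show that it cannot, for a broad class of decoders.

Consider single-label data. Suppose a loss has a minimizer $s^\star(\eta)\in\mathbb R^d$ that is real-analytic in $\eta$ near the uniform distribution $\eta^0$. HSM has this property, with $s_v^\star=\log P_v$. By the analytic implicit function theorem, so does every convex analytic loss whose risk at $\eta^0$ has a minimizer with positive definite Hessian.

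An *analytic decoder* is a finite decision tree whose leaves name classes. Each test returns the sign, in $\{-,0,+\}$, of a function of a specified set of logits. This function must be real-analytic near $s^\star(\eta^0)$. A branch *reads* the union of the sets used by its tests, and the number of tests is unrestricted. Beam search and best-first search on log-softmax path scores, with fixed tie rules, are examples.

**Theorem 3.5.** If every branch of an analytic decoder reads at most $C-2$ logits, then there is a nonempty open set of distributions $\eta$ on which its output at $s^\star(\eta)$ is not a mode of $\eta$.

*Proof.* See Appendix A.2. ∎

Heapmax escapes the theorem because its plateaus are active at the optimum, even when $\eta$ has full support.

#### 3.1.5 An Extension: Sequence-Level Temperature

Replacing the maximum by another norm gives a second application. For $1<\beta<\infty$, define the loss by (2) with

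$$K_v=\{(a,b):\ b\ge0,\ \|b\|_\beta\le a\le1\}.$$

**Proposition 3.6.** Let $\eta\ne0$. At any minimizer of this loss, descend the tree by sampling each child with probability proportional to $\hat b_c^{\,\beta}$. The resulting leaf has distribution $\eta_i^\beta/\sum_j\eta_j^\beta$.

*Proof.* Repeat the proof of Theorem 3.2 with $M_v$ replaced by $\mu_v=(\sum_{i\text{ below }v}\eta_i^\beta)^{1/\beta}\le P_v$. Now $z_v^\star=(a,b)$ satisfies $\|b\|_\beta=a$. In (6), replace $e_{c^\star}$ by the vector $g$ with $g_c=(b_c/a)^{\beta-1}$. It is nonnegative and has $\langle g,b\rangle=a$. Hölder's inequality gives $\langle g,b'\rangle\le a'$ on $K_v$, so the projection argument applies. Every minimizer therefore has $\hat b_c=\mu_c/P_v$ whenever $P_v>0$. The sampling probabilities are $\mu_c^\beta/\mu_v^\beta$, and their product along a path telescopes. ∎

Tempering each token separately does not in general produce this distribution (Shih et al., 2023).

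### 3.2 Convergence Rate

By (2), the gradient at a logit $s_u$ read by $\ell(i,\cdot)$ is

$$\frac{\partial\ell(i,s)}{\partial s_u}=\begin{cases}\hat b_u-\hat a_u,&u\text{ is a proper ancestor of }i,\\ \hat b_u-1,&u=i,\\ \hat b_u,&\text{otherwise.}\end{cases}$$

Each logit occurs in at most two of the vectors $\theta_{v_h}$. The linear map from $s$ to these vectors thus has squared norm at most 2, and $\ell(i,\cdot)$ is **2-smooth** on every tree.

**Proposition 3.7.** Consider single-label data and logits $s=W\phi(x)$ with $\|\phi(x)\|\le1$. Fix $A>0$ and $n\ge4A^2/H$. Run stochastic gradient descent from $W_1=0$ on $n$ independent examples, with step size $\gamma=A/(2\sqrt{Hn})$. Let $T$ be uniform on $\{1,\dots,n\}$. Then

$$\mathbb E\,\bar\varepsilon(W_T)\le2\inf_{\|U\|_F\le A}\bar\varepsilon(U)+4A\sqrt{H/n}.$$

*Proof.* See Appendix A.3. ∎

If the infimum is zero, Corollary 3.4 bounds the expected beam-search regret by $8\|w\|_1(A^2H^3/n)^{1/4}$ for every width. Training never runs a search. As with HSM, the norm $A$ needed for a good approximation may grow with the tree.

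### 3.3 Training Complexity Analysis

Heapmax reads at most $BH$ logits per positive label. Its value and gradient take $O(HB\log B)$ further operations. On a balanced binary tree, it reads at most $2\lceil\log_2C\rceil$ logits. This is asymptotically within a factor $2/\ln2<3$ of optimal, even among losses that use no tree and an arbitrarily slow decoder.

**Theorem 3.8.** Let $\ell(i,\cdot):\mathbb R^d\to[0,\infty)$ be convex and depend only on the coordinates in $J_i$, for $i=1,\dots,C$. Suppose there is a decoder $\psi:\mathbb R^d\to\{1,\dots,C\}$ such that, for every distribution $\eta$ and every sequence with $R_\eta(s^n)\to\inf R_\eta$, the class $\psi(s^n)$ is eventually a mode of $\eta$. Then

$$\frac1C\sum_{i=1}^C|J_i|\ \ge\ \sum_{q=1}^{C-1}\frac1q\ \ge\ \ln C.$$

*Proof.* See Appendix A.4. ∎

The theorem concerns exact evaluation of the loss. It does not restrict randomized gradient estimates.

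## 4. A Worked Example

Take a binary tree in which node $L$ has leaves 1 and 2, and node $R$ has leaves 3 and 4. Let $\eta=(0.3,0.3,0.4,0)$. Optimal HSM prefers $L$, whose mass is $0.6$, so greedy search misses the best class. Equation (6) gives the following Heapmax minimizer.

| Node $v$ | $s_v$ | Child logits | $\hat a_v$ | $\hat b$ | Child scores $\rho$ |
|---|---|---|---|---|---|
| $o$ | $0$ | $(0.3,\ 0.8)$ | $0.4$ | $(0.3,\ 0.4)$ | $(0.75,\ 1)$ |
| $L$ | $0.3$ | $(1.3,\ 0.5)$ | $0.5$ | $(0.5,\ 0.5)$ | $(0.75,\ 0.75)$ |
| $R$ | $0.8$ | $(2.8,\ 0)$ | $1$ | $(1,\ 0)$ | $(1,\ 0)$ |

Each row can be checked against (3). Greedy search selects leaf 3, and the leaf scores equal $\eta/0.4$. Leaves 1 and 2 have different logits but equal scores, because the plateau absorbs the surplus.

## 5. Related Works

**Consistency of tree models.** Wydmuch et al. (2018) prove consistency of PLTs when the top leaves are found exactly. The filter tree (Beygelzimer et al., 2009) makes greedy descent consistent by training each level on the winners of the levels below. The max-heap target is due to Zhu et al. (2018). The closest works are Zhuo et al. (2020), who define the problem solved here, and Liu et al. (2024). Beam-aware training for structured prediction (Wiseman & Rush, 2016; Negrinho et al., 2018) runs the current decoder during training.

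**Sparse losses.** Our node loss is an instance of the framework of Blondel et al. (2020). The WOP viewpoint, and the joint assessment of consistency, smoothness and cost, come from Pu et al. (2026), who do not study the cost of decoding. Describing a maximum as the least solution of linear inequalities is the classical linear-programming view of dynamic programming (Manne, 1960). Here the quantities being maximized are unobserved probabilities, and the coupling in (2) recovers their maxima from single labels.

**Lower bounds.** Ramaswamy & Agarwal (2016) show that convex calibration for $C$ classes needs $C-1$ dimensions in total. Theorem 3.8 adapts their subgradient argument to every subset of classes and then counts logits per label. Theorem 3.5 follows the line of Rabin's (1972) bound on analytic sign tests for finding a maximum, revisited by Montaña et al. (1994), and uses the standard method of comparing leading monomials across orthants. It counts logits read rather than tests, under any analytic parameterization. The bound of Trauger & Tewari (2025) concerns access to the true next-token probabilities.

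## 6. Conclusion

A convex loss evaluated along the observed path can make beam search Bayes-optimal at every width, at the order-optimal cost per label. Two takeaways follow:

- When a tree model will be decoded by search, its inconsistency can be removed by changing the loss and the score normalization, with no additional logits.
- Exact calibration with a fast comparison-based decoder requires optimal logits that are not analytic in the distribution. A plateau provides them while keeping the loss smooth.

The guarantees are theoretical, and we report no experiments. They require a model class that can achieve small excess risk, and therefore represent subtree maxima. They do not give an algorithm for finding the mode of an already trained likelihood model. The regret bounds are additive, so they are weak when every class has very small probability.

## References

- Beygelzimer, A., Langford, J., and Ravikumar, P. Error-correcting tournaments. *ALT*, 2009.
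- Blondel, M., Martins, A., and Niculae, V. Learning with Fenchel–Young losses. *JMLR*, 2020.
- Jasinska, K., et al. Extreme F-measure maximization using sparse probability estimates. *ICML*, 2016.
- Liu, Z., Zhang, J., Lian, D., Feng, C., Wang, J., and Chen, E. Learning deep tree-based retriever for efficient recommendation: Theory and method. arXiv:2408.11345, 2024.
- Manne, A. Linear programming and sequential decisions. *Management Science*, 1960.
- Martins, A. and Astudillo, R. From softmax to sparsemax. *ICML*, 2016.
- Montaña, J., Pardo, L., and Recio, T. A note on Rabin's width of a complete proof. *Computational Complexity*, 1994.
- Morin, F. and Bengio, Y. Hierarchical probabilistic neural network language model. *AISTATS*, 2005.
- Negrinho, R., Gormley, M., and Gordon, G. Learning beam search policies via imitation learning. *NeurIPS*, 2018.
- Pu, Y., Lian, D., and Chen, E. Is softmax loss all you need? A principled analysis of softmax-family loss. arXiv:2601.22745, 2026.
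- Rabin, M. Proving simultaneous positivity of linear forms. *JCSS*, 1972.
- Ramaswamy, H. and Agarwal, S. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- Shih, A., Sadigh, D., and Ermon, S. Long horizon temperature scaling. *ICML*, 2023.
- Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- Trauger, J. and Tewari, A. On next-token prediction in LLMs: How end goals determine the consistency of decoding algorithms. arXiv:2505.11183, 2025.
- Wiseman, S. and Rush, A. Sequence-to-sequence learning as beam-search optimization. *EMNLP*, 2016.
- Wydmuch, M., et al. A no-regret generalization of hierarchical softmax to extreme multi-label classification. *NeurIPS*, 2018.
- Zhu, H., et al. Learning tree-based deep model for recommender systems. *KDD*, 2018.
- Zhuo, J., Xu, Z., Dai, W., Zhu, H., Li, H., Xu, J., and Gai, K. Learning optimal tree models under beam search. *ICML*, 2020.

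## Appendix A. Supplementary Proofs

### A.1 Proof of Theorem 3.3

The case $\eta=0$ is trivial, so assume $m>0$. At an internal node with $P_v>0$, write $z_v^\star=(a,b)$ and define

$$\delta_c=\hat b_c-b_c,\qquad\kappa_v=\sqrt2\,P_v\Big(\sum_{c\in\mathrm{ch}(v)}\delta_c^2\Big)^{1/2}.$$

Set $\kappa_v=0$ if $P_v=0$. Equations (1) and (5) give $\sum_vP_v\sum_c\delta_c^2\le2\varepsilon$. Since $P_v\le m$,

$$\sum_v\kappa_v^2\le4m\varepsilon.\tag{7}$$

**1. Error of one step.** For $c\in\mathrm{ch}(v)$, let $\xi_c=|M_vr_c-M_c|$. We claim that $\xi_c\le\kappa_v$. Both sides vanish if $P_v=0$.

Otherwise, let $c^\star$ maximize $b$, let $\hat c$ maximize $\hat b$, and put $\bar b=\hat b_{\hat c}$. We have $\hat b_c=r_c\bar b$, including when $\bar b=0$. Thus

$$ar_c-b_c=\delta_c-r_c(\bar b-a),\qquad\delta_{c^\star}\le\bar b-a\le\delta_{\hat c}.$$

So $ar_c-b_c$ lies between $\delta_c-r_c\delta_{\hat c}$ and $\delta_c-r_c\delta_{c^\star}$. Because $0\le r_c\le1$, both numbers have absolute value at most $\kappa_v/P_v$. Multiplying by $P_v$ proves the claim.

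**2. Error along a path.** By (4),

$$|M_o\rho_c-M_c|\le r_c\,|M_o\rho_v-M_v|+\xi_c.$$

The error at the root is zero. Hence the error at $u$ is at most the sum of the step errors on its path. By (7) and Cauchy–Schwarz, this sum is at most $2\sqrt{Hm\varepsilon}$.

**3. Removing the depth.** Assume $\varepsilon>0$ and put $D=(m^2\varepsilon)^{1/3}$. If $D>m/4$, the bound $4D$ holds because $M_o\rho_u$ and $M_u$ both lie in $[0,m]$. Assume $D\le m/4$. Then (7) gives

$$\kappa_v\le2\sqrt{m\varepsilon}=2D\sqrt{D/m}\le D.$$

We claim that any step $v\to c$ with $\xi_c>0$ has another child $c'\ne c$ with $M_{c'}\ge M_v-\kappa_v$. If $M_c<M_v$, take $c'=c^\star$. If $M_c=M_v$, then $\xi_c>0$ forces $r_c<1$. In that case $\hat b_{\hat c}>\hat b_c$, and

$$M_{\hat c}=P_v(\hat b_{\hat c}-\delta_{\hat c})\ge M_v+P_v(\delta_c-\delta_{\hat c})\ge M_v-\kappa_v.$$

Now consider the steps on the path to $u$ that have both $\xi_c>0$ and $M_v\ge2D$. Each leaves behind a subtree of mass at least $D$. These subtrees are disjoint, so there are at most $m/D$ such steps. By (7), their errors sum to at most

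$$\sqrt{m/D}\cdot2\sqrt{m\varepsilon}=2D.$$

If every node on the path has $M_v\ge2D$, this bounds the error at $u$. Otherwise, let $u'$ be the first node on the path with $M_{u'}<2D$. Its error is at most $2D$. Both $\rho$ and $M$ are nonincreasing along a path, so

$$0\le M_o\rho_u\le M_o\rho_{u'}\le4D,\qquad0\le M_u\le2D.$$

The error at $u$ is therefore at most $4D$.

**4. From scores to ranks.** By Lemma 2.2, $\rho_{\pi(j)}$ is the $j$-th largest leaf score. Among $j$ leaves with the largest values of $\eta$, some leaf $i$ therefore has $\rho_i\le\rho_{\pi(j)}$. It follows that

$$\eta_{\pi(j)}\ge M_o\rho_{\pi(j)}-\Delta\ge M_o\rho_i-\Delta\ge\eta_i-2\Delta\ge\eta_{(j)}-2\Delta.$$

For $j=1$ we have $\rho_{\pi(1)}=1$, so the first inequality already gives $\eta_{\pi(1)}\ge\eta_{(1)}-\Delta$.

Once $2\Delta$ is smaller than every positive gap between entries of $\eta$, we obtain $\eta_{\pi(j)}\ge\eta_{(j)}$ for all $j\le k$. No $k$ distinct leaves have a larger total than the top $k$, so all these inequalities are equalities. This proves calibration. ∎

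### A.2 Proof of Theorem 3.5

Put $n=C-1$ and use the affine coordinates $\zeta_j=\eta_C-\eta_j$, for $1\le j\le n$. The uniform distribution is the origin. Class $C$ is the unique mode when all $\zeta_j>0$, and it is not a mode when some $\zeta_j<0$.

Composing a test with $s^\star$ gives a function $f(\zeta)$ analytic near zero. Tests that vanish identically there have a constant outcome, so we ignore them.

**1. Leading monomials.** Let $c_f\zeta^{\alpha(f)}$ be the nonzero Taylor term of $f$ with the lexicographically smallest exponent. By Dickson's lemma, the exponents of $f$ have finitely many coordinatewise minimal elements. There are also finitely many tests. Hence, for a sufficiently large integer $\Lambda$, the weights $N_j=\Lambda^{n-j}$ make $\alpha(f)$ the unique minimizer of $\langle N,\alpha\rangle$ over the exponents of each $f$.

For $\sigma\in\{\pm1\}^n$, put $\zeta^\sigma(t)=(\sigma_jt^{N_j})_j$. As $t\downarrow0$,

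$$f(\zeta^\sigma(t))=c_f\,\sigma^{\alpha(f)}\,t^{\langle N,\alpha(f)\rangle}\,(1+O(t)).\tag{8}$$

For all sufficiently small $t>0$, every test thus has sign $\operatorname{sign}(c_f)\sigma^{\alpha(f)}$. The decoder is constant on a neighbourhood of each such point. Consider the branch followed at $\zeta^+(t)$, where all $\sigma_j=1$. If it does not output $C$, we are done.

**2. The exponents on this branch have rank below $n$.** Suppose that tests $f_1,\dots,f_n$ on the branch have linearly independent exponents. Termwise differentiation gives

$$\frac{\zeta_j\,\partial_jf_l}{f_l}\big(\zeta^+(t)\big)\longrightarrow\alpha_j(f_l)\qquad(t\downarrow0).$$

The limit matrix is invertible, so the Jacobian of $(f_1,\dots,f_n)$ has rank $n$ at $\zeta^+(t)$ for small $t$. But these tests are functions of at most $n-1$ logits. This contradicts the chain rule.

**3. A second orthant follows the same branch.** The integer matrix of exponents has rank below $n$ over the rationals, and hence also modulo 2. Choose a nonzero $\nu\in\{0,1\}^n$ such that $\langle\nu,\alpha(f)\rangle$ is even for every test on the branch. Set $\sigma_j=(-1)^{\nu_j}$. By (8), the decoder follows the same branch near $\zeta^\sigma(t)$ and outputs $C$. Some coordinate is negative there, so $C$ is not a mode. ∎

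### A.3 Proof of Proposition 3.7

We use the self-bounding argument for smooth losses (Srebro et al., 2010). Let $\ell_t(W)$ be the loss on example $t$, and let $R(W)$ be its expectation. The function $\ell_t$ is convex, nonnegative and 2-smooth, so $\|\nabla\ell_t\|_F^2\le4\ell_t$. For $\|U\|_F\le A$,

$$\|W_{t+1}-U\|_F^2\le\|W_t-U\|_F^2-2\gamma\big(\ell_t(W_t)-\ell_t(U)\big)+4\gamma^2\ell_t(W_t).$$

Summing and taking expectations gives

$$(1-2\gamma)\,\mathbb ER(W_T)\le R(U)+\frac{A^2}{2\gamma n}.$$

The assumption on $n$ ensures $\gamma\le1/4$, so

$$\mathbb ER(W_T)-R(U)\le4\gamma R(U)+\frac{A^2}{\gamma n}.$$

The Bayes risk is at most $R(0)=H$, and hence $R(U)\le H+\bar\varepsilon(U)$. We conclude that

$$\mathbb E\,\bar\varepsilon(W_T)\le2\bar\varepsilon(U)+4\gamma H+\frac{A^2}{\gamma n}.$$

Substituting the value of $\gamma$ finishes the proof. ∎

### A.4 Proof of Theorem 3.8

For a set $S$ of classes, let $e(S)$ count the coordinates that belong to at least two of the sets $J_i$ with $i\in S$.

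**1. Every set satisfies $e(S)\ge(|S|-1)_+$.** Suppose instead that $e(S)\le|S|-2$. For $i\in S$ and integers $n\ge1$, define

$$f_i^n(s)=\ell(i,s)+\|s_{J_i}\|^2/n.$$

Their sum is coercive in the coordinates on which it depends, so it has a minimizer $s^n$. By the subdifferential sum rule, there are $g_i\in\partial f_i^n(s^n)$ with $\sum_{i\in S}g_i=0$.

Each $g_i$ vanishes outside $J_i$. Because the sum is zero, $g_i$ also vanishes on coordinates that no other class in $S$ uses. The $|S|$ vectors $(1,g_i)$ therefore lie in a space of dimension $e(S)+1<|S|$. Choose a linear dependence $u^n$ with

$$\sum_{i\in S}u_i^n=0,\qquad\sum_{i\in S}u_i^ng_i=0,\qquad\|u^n\|_\infty=\tfrac12.$$

For either sign, $s^n$ minimizes the convex function $\sum_i(1\pm u_i^n)f_i^n$.

Pass to a subsequence with $u^n\to u$. The values $\ell(i,s^n)$ are bounded by $\sum_{j\in S}\ell(j,0)$. Hence, for every fixed $s$,

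$$\limsup_n\sum_{i\in S}(1\pm u_i)\,\ell(i,s^n)\le\sum_{i\in S}(1\pm u_i)\,\ell(i,s).$$

Thus $s^n$ is a minimizing sequence for both distributions $(1\pm u_i)/|S|$ supported on $S$. Their modes are the maximizers and the minimizers of $u$, respectively. These sets are disjoint because $u\ne0$ and $\sum_iu_i=0$. The class $\psi(s^n)$ cannot eventually belong to both, a contradiction.

**2. Averaging over all densities.** Let $n_j$ be the number of classes that use coordinate $j$. Include each class in $S$ independently with probability $t$. Conditioning on the position of the second included user of each coordinate gives

$$\mathbb E\,e(S)=\sum_j\sum_{q=2}^{n_j}(q-1)\,t^2(1-t)^{q-2}.$$

Counting the included classes other than the first gives

$$\mathbb E(|S|-1)_+=\sum_{q=1}^{C-1}t\,\big(1-(1-t)^q\big).$$

Write $h_q=1+\frac12+\dots+\frac1q$. Apply Step 1, divide by $t^2$, and integrate over $(0,1)$. Since $\int_0^1(1-(1-t)^q)\,t^{-1}\,dt=h_q$, we obtain

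$$\sum_j(n_j-1)_+\ge\sum_{q=1}^{C-1}h_q=C\,h_{C-1}-(C-1).$$

Step 1 applied to the full set of classes shows that at least $C-1$ coordinates have $n_j\ge2$. Therefore

$$\sum_i|J_i|=\sum_jn_j\ge C\,h_{C-1}\ge C\ln C.\qquad∎$$
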